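# THE CUTS MISSED BY THE COPOSITIVE HIERARCHY FOR GRAPH PARTITIONING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of splitting the vertices of a graph into sets of sizes $m_1\le m_2$ and $m_3$ with as few edges as possible between the first two. Povh and Rendl gave a copositive formulation and proposed to relax it by Parrilo's hierarchy. We show that level $m_1-1$ is always exact. For each lower level $r$ we determine the largest optimal cut that an unweighted graph, with $m_3$ unrestricted, can have while the relaxation has value zero. It equals $t(m_2-b)+\binom b2$, where $t=m_1-r-1$ and $b=\min\{r+1,t\}$, and it is attained for all sufficiently large $m_3$. The extremal graphs are complements of graphs whose small subgraphs all have treewidth at most $r+1$. We also derive limitations of the resulting bounds on bandwidth and vertex separators.

**Key words.** copositive programming, Parrilo hierarchy, graph partitioning, vertex separator, treewidth

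**AMS subject classifications.** 90C22, 90C27

## 1. Introduction

Let $G$ be a graph on a set $V$ of $n$ vertices, with edge weights $a_{uv}\ge0$. Let $1\le m_1\le m_2$ and $m_3=n-m_1-m_2\ge0$. The MIN-CUT problem (MCP) asks for

$$OPT_{MC}=\min\Big\{\sum_{u\in S_1,\,v\in S_2}a_{uv}:\ (S_1,S_2,S_3)\text{ partitions }V,\ |S_k|=m_k\Big\}.$$

In its applications the first question is whether $OPT_{MC}$ is positive. If it is, no $m_3$ vertices separate $G$ into parts of sizes $m_1$ and $m_2$, and the bandwidth of $G$ exceeds $m_3$.

Povh and Rendl [19] expressed the MCP as a linear program over the completely positive cone. They proved that its positive semidefinite relaxation gives the spectral bound of [9]. To improve on this bound they suggested the cones $\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$ of Parrilo's hierarchy [16]. We write $OPT_r$ for the value obtained from $\mathcal K_r$. On most of their small test instances, rounding up $OPT_0$ already gave the optimum. Further relaxations were developed and tested in [6, 17, 20].

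In this paper we ask how large a cut can go entirely undetected at level $r$. For $0\le r\le m_1-2$ put

$$s=r+1,\qquad t=m_1-s,\qquad b=\min\{s,t\},\qquad \Delta=t(m_2-b)+\binom b2. \tag{1}$$

Our contributions are the following.

(i) Level $m_1-1$ solves the MCP for all weights and all $m_2,m_3$. This follows by a standard conditioning argument; see section 2.

(ii) For $r\le m_1-2$, an unweighted graph with $OPT_r=0$ has $OPT_{MC}\le\Delta$. Equality occurs for every sufficiently large $m_3$, so in that range the level in (i) cannot be lowered; see section 3. For example, if $m_1=m_2=6$, the largest cuts missed at levels $0,\dots,4$ have $25,17,12,9,5$ edges.

(iii) For every $r$ and $N\ge r+2$ we construct a graph in which any $N$ vertices induce a subgraph of treewidth at most $r+1$, and whose complement has $OPT_r=0$ whenever $m_1+m_2\le N$. This is the main step, and it occupies section 4. Section 5 applies it to bandwidth and separators.

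We mention the closest earlier results. For the stability number $\alpha$, Baek and Vargas [3] recently proved the conjecture of de Klerk and Pasechnik that level $\alpha-1$ is exact. Sum-of-squares lower bounds for balanced separators [8] and planted cliques [4] give the order of magnitude of the required degree, but not its value or the exact error below it. Exact treewidth thresholds are known for local consistency [2] and for the Sherali–Adams hierarchy [5]. They involve no semidefinite constraints, and they concern homomorphisms, under which $K_{m_1,m_2}$ collapses to an edge. Semidefinite constraints can move such thresholds, as they do for graph isomorphism [21]. To our knowledge, neither (ii) nor (iii) was known for general $r$. Our construction rests on Otto's acyclic groups and amalgams [13, 14, 15].

**1.1. Notation.** We set $D=r+2$ and $y_+=\max\{y,0\}$. The indicator of a statement is written $[\,\cdot\,]$. A graph is *$N$-chordal* if it has no induced cycle of length $4,\dots,N$. An *$s$-tree* is grown from an $s$-clique by repeatedly joining a new vertex to an existing $s$-clique. A graph on more than $s$ vertices has treewidth at most $s$ exactly when it is a spanning subgraph of an $s$-tree. The treewidth of a chordal graph is its clique number minus one.

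## 2. The relaxations as moment problems

We encode a partition by the $n\times3$ matrix $x_{vk}=[v\in S_k]$, which we also read as a vector $x$. Put

$$\rho_v=\sum_kx_{vk},\qquad \kappa_k=\sum_vx_{vk},\qquad x_0=\frac1n\sum_{v,k}x_{vk}.$$

For a quadratic form $q=x^TCx$ let $q[Y]=\langle C,Y\rangle$. The program of [19] minimizes $\big(\sum_{u,v}a_{uv}x_{u1}x_{v2}\big)[Y]$ subject to

$$\Big(\sum_vx_{vk}x_{vl}\Big)[Y]=m_k\delta_{kl},\quad \rho_v^2[Y]=1,\quad(\rho_v\kappa_k)[Y]=m_k,\quad(\kappa_k\kappa_l)[Y]=m_km_l. \tag{2}$$

The value $OPT_r$ is the minimum over $Y\in\mathcal K_r$. Here $\mathcal K_r$ is dual to the cone of symmetric matrices $C$ for which $(\sum_i y_i^2)^r\sum_{i,j} c_{ij}y_i^2y_j^2$ is a sum of squares. Thus $\mathcal K_0$ is the doubly nonnegative cone, and $0\le OPT_0\le OPT_1\le\dots\le OPT_{MC}$. The diagonal perturbation of the weights used in [19] has no effect when $Y\ge0$.

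**Lemma 1.** *A matrix $Y$ lies in $\mathcal K_r$ and satisfies (2) if and only if $Y=L(xx^T)$ for a linear functional $L$ on the polynomials of degree at most $D$ such that $L(1)=1$ and, within this degree,*

(a) *$L$ vanishes on all multiples of $\rho_v-1$, of $\kappa_k-m_k$, and of $x_{vk}x_{vl}$ with $k\ne l$;*

(b) *$L(x^\beta q^2)\ge0$ for all monomials $x^\beta$ and polynomials $q$.*

*Proof.* Let $\Sigma$ be the cone generated by the forms $x^\beta q^2$ of degree $D$. Splitting squares according to the parities of the exponents shows that $C$ lies in Parrilo's cone exactly when $x_0^r\,x^TCx\in\Sigma$; see [22].

Suppose $L$ is given. By (a) it vanishes on multiples of $x_{vk}^2-x_{vk}$ and of $x_0-1$. This gives (2). It also gives $\langle C,Y\rangle=L(x_0^r\,x^TCx)\ge0$ for $C$ in Parrilo's cone.

Conversely, consider the map $\Lambda\mapsto\Lambda(x_0^rxx^T)$ on the dual cone $\Sigma^*$. Every $\Lambda\in\Sigma^*$ is nonnegative on monomials, so only $\Lambda=0$ is mapped to zero. The image is therefore closed, and by duality it equals $\mathcal K_r$. Choose a preimage $\Lambda$ of $Y$.

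Let $\ell$ be one of the forms $\rho_v-x_0$ and $\kappa_k-m_kx_0$. By (2), $\Lambda(x_0^r\ell^2)=0$, so $\Lambda(x^\beta\ell^2)=0$ whenever $|\beta|=r$. By the Cauchy–Schwarz inequality, $\Lambda$ vanishes on all multiples of $\ell$. The first equation in (2) shows that it also vanishes on all monomials divisible by $x_{vk}x_{vl}$, $k\neq l$. Hence $L(p)=\Lambda(x_0^D\,p(x/x_0))$ has the required properties. ∎

Fix such an $L$. For vertex sets $U,W$ put $x_{U,W}=\prod_{u\in U}x_{u1}\prod_{v\in W}x_{v2}$. We call $(U,W)$ *possible* if $|U|+|W|\le D$ and $L(x_{U,W})>0$. We omit $W$ when it is empty. By (a) and (b), removing vertices from a possible pair leaves a possible pair.

If $(U,W)$ is possible and $|U|+|W|\le r+1$, its *conditional matrix* has entries $L(x_{U,W}x_{vk})/L(x_{U,W})$. This matrix is nonnegative, with row sums $1$ and column sums $m_k$. Since transportation polytopes are integral, it is the mean of a random partition, necessarily with $U\subseteq S_1$ and $W\subseteq S_2$. We call this partition a *rounding* of $(U,W)$.

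**Proposition 2.** *If $s=r+1\le m_1$ and all weights lie in $[0,1]$, then*

$$OPT_{MC}\le\frac{s}{m_1}OPT_r+(m_1-s)m_2 .$$

*In particular, $OPT_{m_1-1}=OPT_{MC}$ for all nonnegative weights.*

*Proof.* Let $L$ be optimal. By (a), the numbers $L(x_U)/\binom{m_1}{s}$ form a probability distribution on the $s$-sets $U$. Draw $U$ and then a rounding of $U$. Again by (a),

$$\Pr[u\in U,\ v\in S_2]=\binom{m_1}{s}^{-1}\sum_{U\ni u}L(x_Ux_{v2})=\frac s{m_1}L(x_{u1}x_{v2}).$$

So the expected weight between $U$ and $S_2$ is $(s/m_1)OPT_r$. The rest of $S_1$ contributes at most $(m_1-s)m_2$. The last statement follows by scaling. ∎

## 3. The largest undetected cut

The main result of the paper is the following.

**Theorem 3.** *Let $2\le m_1\le m_2$ and $0\le r\le m_1-2$, and define $\Delta$ by (1).*

(a) *Every unweighted graph with $OPT_r=0$ satisfies $OPT_{MC}\le\Delta$.*

(b) *For every sufficiently large $m_3$ there is an unweighted graph with $OPT_r=0$ and $OPT_{MC}=\Delta$.*

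We begin with the upper bound.

*Proof of Theorem 3(a).* Let $H$ be the complement of $G$, and let $P(U)$ be the set of common neighbors of $U$ in $H$, with $P(\emptyset)=V$. Take $L$ with objective value zero. Then $L(x_{u1}x_{v2})=0$ unless $uv$ is an edge of $H$. For a possible $s$-set $U$, the second column of the conditional matrix is therefore supported on $P(U)$, so $|P(U)|\ge m_2$. We distinguish two cases.

*Case 1: some possible $U=\{u_1,\dots,u_s\}$ has $|P(U)|\ge m_2+t$.* We choose distinct vertices $v_1,\dots,v_b\notin U$ so that each pair $(\{u_i,\dots,u_s\},\{v_1,\dots,v_i\})$ is possible. This can be done successively. Indeed, the conditional matrix of $(\{u_i,\dots,u_s\},\{v_1,\dots,v_{i-1}\})$ has at least $m_2$ positive entries in its second column. None is at $u_i,\dots,u_s$, and only $2(i-1)<m_2$ other vertices must be avoided.

Let $W=\{v_1,\dots,v_b\}$. The conditional matrix of $(\emptyset,W)$ shows that $|P(W)|\ge m_1$. Choose

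$$Q\subseteq P(W)\setminus U,\quad |Q|=t,\qquad R\subseteq P(U)\setminus(Q\cup W),\quad |R|=m_2-b.$$

Put $S_1=U\cup Q$ and $S_2=W\cup R$. An edge of $G$ between these sets either joins $Q$ to $R$ or has the form $u_jv_i$ with $j<i$. There are at most $\Delta$ such pairs.

*Case 2: every possible $s$-set $U$ has $|P(U)|\le m_2+t-1$.* Here we use semidefiniteness. Fix a possible $(s-1)$-set $U_0$, and put $L_0(q)=L(x_{U_0}q)/L(x_{U_0})$ for $\deg q\le2$. For $v\in P(U_0)$ let $d_v$ be the sum of $x_{u1}$ over the $H$-neighbors $u\notin U_0$ of $v$. Then $L_0(d_vx_{v2})=(t+1)L_0(x_{v2})$. With $\zeta=(b-1)/2$ we get

$$0\le L_0\big(((t+1)x_{v2}-d_v+\zeta x_{v1})^2\big)=L_0\big((d_v-\zeta x_{v1})^2\big)-(t+1)^2L_0(x_{v2}). \tag{3}$$

Draw $u\notin U_0$ with probability $L_0(x_{u1})/(t+1)$, and then a rounding of $U=U_0\cup\{u\}$. Put

$$Q=S_1\setminus U,\qquad p=|P(U)|-m_2,\qquad j=|Q\cap P(U)|,$$

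and let $\eta$ count the ordered pairs in $Q\times P(U)$ that are edges of $G$. With sums over $v\in P(U_0)$,

$$\sum_vL_0(d_v^2)=(t+1)\,\mathbb E\big[(t+1)(m_2+p)-j-\eta\big],\qquad \sum_vL_0(d_vx_{v1})=(t+1)\,\mathbb E j .$$

Moreover, $\sum_vL_0(x_{v1}^2)\le t+1$ and $\sum_vL_0(x_{v2})=m_2$. Summing (3) and using $2\zeta+1=b$, we find an outcome with

$$\eta\le(t+1)p-bj+\zeta^2 .$$

Keep $S_1=U\cup Q$, and choose $S_2$ with as many vertices as possible from $P(U)\setminus Q$. At most $(j-p)_+$ other vertices are needed. The cut is then at most $\Phi(p,j)+\zeta^2$, where

$$\Phi(p,j)=(t+1)p-bj+m_1(j-p)_+ .$$

This function is convex, and $(p,j)\in[0,t-1]\times[0,t]$. Its values at the four corners are

$$0,\qquad t^2-1,\qquad t(m_1-b),\qquad t(m_1-b)-(s-1)(t-1).$$

None exceeds $t(m_2-b)$. Since $\zeta^2\le\binom b2$, the cut is at most $\Delta$. ∎

The next lemma shows which graphs could attain this bound.

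**Lemma 4.** *Let a graph of treewidth at most $s$ have its vertices partitioned into $S_1$ and $S_2$, of sizes $s<m_1\le m_2$. Then at least $\Delta$ pairs in $S_1\times S_2$ are nonadjacent.*

*Proof.* We may assume that the graph is an $s$-tree. An $s$-tree can be grown from any of its $s$-cliques, because a noncomplete one has two nonadjacent simplicial vertices. Let $c_k$ be the largest number of vertices of $S_k$ in an $s$-clique, and put $h=c_1+c_2-s$. Then $0\le h\le s$.

Grow the graph from an $s$-clique with $c_1$ vertices in $S_1$. A new vertex of $S_1$ adds at most $c_2$ edges between the two sets, and a new vertex of $S_2$ adds at most $c_1$. Now list $c_2$ pairwise adjacent vertices of $S_2$ in order of appearance. For $i>s-c_1$, the $i$th of them is not in the initial clique and adds at most $s-i+1$ such edges. These $h$ vertices fall short of $c_1$ by at least $0,1,\dots,h-1$. So the number of edges between the sets is at most

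$$c_1(s-c_1)+c_2(m_1-c_1)+c_1(m_2-s+c_1)-\binom h2 .$$

The number of nonadjacent pairs is therefore at least

$$(m_1-c_1)(m_2-c_2)+\binom h2=t(m_2-h)+\binom h2+(s-c_1)(m_2-c_2-t).$$

The last term is nonnegative. The remaining expression changes by $h-t$ when $h$ increases by one, so its minimum over $h=0,\dots,s$ is attained at $h=b$. ∎

It remains to show that level $r$ cannot tell such graphs from graphs with large cliques.

**Theorem 5.** *For $r\ge0$ and $N\ge r+2$ there is an $N$-chordal graph $H$ with clique number $r+2$ whose complement satisfies $OPT_r=0$ whenever $m_1+m_2\le N$. This remains true if isolated vertices are added to $H$.*

*Proof of Theorem 3(b).* Apply Theorem 5 with $N=m_1+m_2$, and let $G$ be the complement of $H$. Any $N$ vertices of $H$ induce a chordal graph of treewidth at most $s$. Lemma 4 gives $OPT_{MC}\ge\Delta$, and part (a) gives equality. Adding isolated vertices to $H$ yields every larger $m_3$. ∎

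**Remark 1.** It follows that $\Delta$ is the least number of edges whose deletion from $K_{m_1,m_2}$ leaves treewidth at most $r+1$. Also, $\Delta\ge tm_2/2$. By Proposition 2, the largest additive gap $OPT_{MC}-OPT_r$, over all $m_3$ and all weights in $[0,1]$, lies between $\Delta$ and $2\Delta$.

## 4. Proof of Theorem 5

For $r=0$ one can take an expander of large girth. For larger $r$ we need several eigenvalue conditions, each of which is easy to meet on its own. In subsections 4.1 and 4.2 we glue graphs for the separate conditions without creating short induced cycles or larger cliques. Subsection 4.3 extracts a random clique that satisfies all the conditions at once, and subsection 4.4 turns it into a feasible solution.

**4.1. Groups without short cycles of cosets.** Let $\mathcal A$ be a finite alphabet. An *$\mathcal A$-set* is a finite set on which each letter acts, from the right, as a permutation of order at most two. Its *group* is the group generated by these permutations. If $\Gamma$ is such a group and $I\subseteq\mathcal A$, then $\Gamma_I$ is the subgroup generated by $I$, and a *coset* is a set $g\Gamma_I$. We say that $\Gamma$ *acts* on another $\mathcal A$-set if every word that is trivial in $\Gamma$ acts trivially there.

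The following lemma and its proof by chains are due to Otto [13, 15]; see [11] for a related construction. We include the proof to have the statement in the form we need.

**Lemma 6.** *For every $\mathcal A$-set $\Pi$ and every $N\ge1$ there is such a finite group $\Gamma$, acting on $\Pi$, with the following properties.*

(a) *$\Gamma_I\cap\Gamma_J=\Gamma_{I\cap J}$ for all $I,J$.*

(b) *Pairwise intersecting cosets have a common element.*

(c) *There is no cyclic sequence of cosets $C_1,\dots,C_\ell$, $4\le\ell\le N$, with $C_i\cap C_{i+1}\ne\emptyset$ and $C_{i-1}\cap C_{i+1}=\emptyset$ for all $i$.*

*Proof.* A *chain* of length $\ell$ over a group $\Gamma$ is specified by sets $I_1,\dots,I_\ell$ and elements $g_i\in\Gamma_{I_i}$ such that

$$\Gamma_{I_{i-1}\cap I_i}\cap g_i\Gamma_{I_i\cap I_{i+1}}=\emptyset\qquad(1<i<\ell). \tag{4}$$

Take disjoint copies of the groups $\Gamma_{I_i}$, called pieces. For $h\in\Gamma_{I_i\cap I_{i+1}}$ identify $g_ih$ in piece $i$ with $h$ in piece $i+1$. By (4), only consecutive pieces meet. A letter $e$ acts by right multiplication on each piece with $e\in I_i$ and fixes all other points. This makes the chain an $\mathcal A$-set. Its *width* is $\max_i|I_i|$. All chains below have length at most $N$.

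Suppose $\Gamma$ acts on the one-piece chain $\Gamma_I$. Then deleting the letters outside $I$ defines a retraction $\psi_I:\Gamma\to\Gamma_I$. This gives (a) for this $I$ and all $J$.

Let $\Gamma^0$ be the group of $\Pi$. Let $\Gamma^{k+1}$ be the group of the disjoint union of $\Gamma^k$, under right multiplication, and all chains of width at most $k$ over $\Gamma^k$. We claim that the natural map $\Gamma^{k+1}_J\to\Gamma^k_J$ is an isomorphism whenever $|J|\le k$.

This is clear for $k=0$. If it holds for $k-1$, then chains of width less than $k$ over $\Gamma^k$ are also chains over $\Gamma^{k-1}$, so $\Gamma^k$ acts on them. In particular, (a) holds in $\Gamma^k$ for any two sets whose union has at most $k$ letters.

Let $|J|\le k$, and consider an orbit of the letters in $J$ on a chain of width at most $k$ over $\Gamma^k$. It is a union of cosets of the groups $\Gamma^k_{I_i\cap J}$ inside the pieces. By (a), such a coset meets the overlap with a neighboring piece in at most one coset of $\Gamma^k_{I_i\cap I_{i\pm1}\cap J}$. Hence it meets at most one of the corresponding cosets in each neighboring piece. The orbit is thus itself a chain, with sets $I_i\cap J$ for $i$ in an interval.

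If one of these sets equals $J$, the orbit is a single coset of $\Gamma^k_J$. Otherwise it has width less than $k$. In both cases, a word over $J$ that is trivial in $\Gamma^k$ acts trivially on it. This proves the claim.

For $k=|\mathcal A|$, the group $\Gamma=\Gamma^k\cong\Gamma^{k+1}$ acts on $\Pi$ and on all chains over itself. So all retractions $\psi_I$ exist, and (a) holds.

For (b) it suffices, by (a) and induction, to treat three cosets. After a translation, two of them are $\Gamma_I$ and $\Gamma_J$. Let $g\in\Gamma_I$ and $h\in\Gamma_J$ lie in the third, a coset of $\Gamma_K$. Then $\psi_I(h)\in\Gamma_{I\cap J}$ and $g^{-1}\psi_I(h)=\psi_I(g^{-1}h)\in\Gamma_K$. So $\psi_I(h)$ lies in all three.

For (c), let $C_i$ be a coset of $\Gamma_{I_i}$, choose $h_i\in C_i\cap C_{i+1}$, and put $g_i=h_{i-1}^{-1}h_i$. Then (4) holds. On the resulting chain, $g_1\cdots g_\ell=1$ carries the identity of the first piece into the last piece. These pieces are disjoint, a contradiction. ∎

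**4.2. Making all maximum cliques alike.** The next statement is a probabilistic form of the locally acyclic amalgamation in [14]. In our situation groups suffice, and the groupoids used there are not needed.

**Proposition 7.** *Let $F$ be an $N$-chordal graph with clique number $D$. There are an $N$-chordal graph $H$ with clique number $D$ and a random embedding $\phi:F\to H$ such that $\phi(K)$ has the same distribution for all ordered $D$-cliques $K$ of $F$.*

*Proof.* We first use a device of Herwig and Lascar [10]. Fix $\delta$ larger than the maximum degree of $F$. Represent each vertex by the set of its incident edges, padded with private elements to size $\delta$. Let $B$ be the intersection graph of all $\delta$-subsets of the resulting ground set, and let $\Pi$ be its automorphism group. Then $F$ is an induced subgraph of $B$. In a clique of $F$, any two sets share exactly one element and no three share any. Hence any two ordered $D$-cliques of $F$ are related by an element of $\Pi$.

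Let $\mathcal A$ consist of the pairs $(\{\pi,\pi'\},\sigma)$, where $\pi,\pi'\in\Pi$ and $\sigma$ is a $D$-clique contained in both $\pi F$ and $\pi'F$. This letter acts on $\Pi$ by exchanging $\pi$ and $\pi'$. Take $\Gamma$ from Lemma 6 and let it act diagonally on $\Theta=\Pi\times\Gamma$. The action is free, so Lemma 6 applies to the orbits of the subgroups $\Gamma_I$ in place of cosets.

For a vertex $c$ of $B$, let $\Gamma(c)$ be generated by the letters with $c\in\sigma$. These letters preserve the condition $c\in\pi F$. A *cell* is a pair $(c,O)$, where $O$ is an orbit of $\Gamma(c)$ whose points $(\pi,\gamma)$ satisfy $c\in\pi F$.

Let $H^+$ be the graph in which distinct cells are adjacent if their orbits meet. By Lemma 6, $H^+$ is $N$-chordal, and the orbits in any clique have a common point. Let $H$ be the spanning subgraph that keeps an edge between $(c,O)$ and $(c',O')$ exactly when $cc'$ is an edge of $B$. The cells through a point $\theta=(\pi,\gamma)$ are

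$$\phi_\theta(v)=\big(\pi v,\ \theta\,\Gamma(\pi v)\big),\qquad v\in V(F),$$

and they induce a copy of $F$ in $H$. Hence $H$ has clique number $D$.

Suppose that $C$ is an induced cycle of $H$ of length between $4$ and $N$. The chordal graph $H^+[C]$ is not complete, since otherwise $C$ would lie in a copy of $F$. So it has distinct maximal cliques $K_1,K_2$ whose intersection separates it, namely two neighbors in a clique tree. This intersection also separates the cycle. It therefore contains two cells $(c,O)$ and $(c',O')$ that are not adjacent in $H$.

Then $c$ and $c'$ are distinct and nonadjacent in $B$, so no letter involves both. By Lemma 6(a), $O\cap O'$ is a single point. This must be the common point of $K_1$ and also that of $K_2$. Thus $K_1\cup K_2$ is a clique of $H^+$, a contradiction. So $H$ is $N$-chordal.

Finally, let $\phi=\phi_\theta$ with $\theta$ uniform in $\Theta$. Given ordered $D$-cliques $K,K'$ of $F$, choose $\lambda\in\Pi$ with $\lambda K'=K$, and let $e_\pi$ be the letter $(\{\pi,\pi\lambda\},\pi K)$. The map

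$$\theta=(\pi,\gamma)\ \mapsto\ \theta'=\theta e_\pi=(\pi\lambda,\gamma e_\pi)$$

is a bijection of $\Theta$. Since $e_\pi\in\Gamma(c)$ for every $c\in\pi K$, we have $\phi_{\theta'}(K')=\phi_\theta(K)$. ∎

**4.3. A random clique.** For a tuple $w$ and a list $I$ of positions, $w_I$ denotes the corresponding subtuple. In the terminology of [1], part (b) below bounds the least eigenvalues of the swap walks.

**Lemma 8.** *For $2\le D\le N$ and $\varepsilon>0$ there is an $N$-chordal graph $H$ with clique number $D$ and a random ordered $D$-clique $w=(w_1,\dots,w_D)$ of $H$ with the following properties.*

(a) *The distribution of $w$ is invariant under permuting positions. Conditional on any set of other coordinates, $w_i$ takes each value with probability at most $\varepsilon$.*

(b) *For disjoint lists $T,I,J$ with $|I|=|J|\ge1$ and every real function $f$,*

$$\mathbb E\,f(w_T,w_I)f(w_T,w_J)\ge-\varepsilon\,\mathbb E\,f(w_T,w_I)^2 .$$

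*Proof.* By [12] there are, for arbitrarily large $d$, $d$-regular graphs of arbitrarily large girth with least eigenvalue at least $-2\sqrt{d-1}$. Choose one, $R$, with girth greater than $\max\{N,3\}$ and $2\sqrt{d-1}\le\varepsilon d$.

For $1\le j\le D/2$ form a graph $F_j$ as follows. Replace each vertex $\xi$ of $R$ by an ordered $j$-clique $Q_\xi$. Join $Q_\xi$ completely to $Q_{\xi'}$ for each edge $\xi\xi'$, and add an ordered $(D-2j)$-clique $Q_*$ adjacent to everything. Then $F_j$ has clique number $D$. An induced cycle of length at least four avoids $Q_*$ and meets each $Q_\xi$ at most once, so $F_j$ is $N$-chordal.

Apply Proposition 7 to the disjoint union of the $F_j$, and let $w$ have the common distribution of the cliques $\phi(K)$. Reordering $K$ shows that this distribution is permutation invariant. For any $j$ we can generate $w$ as $\phi(Q_*,Q_\xi,Q_{\xi'})$, where $(\xi,\xi')$ is a uniformly random arc of $R$, independent of $\phi$.

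For $j=1$, conditional on $\phi$ and $\xi$, the last coordinate is uniform on $d\ge1/\varepsilon$ vertices. Averaging gives (a).

For (b) take $j=|I|$, and place $T,I,J$ in the three blocks. For fixed $\phi$, the two factors are $y_\xi$ and $y_{\xi'}$ for one vector $y$. The eigenvalue bound gives $\mathbb E\,y_\xi y_{\xi'}\ge-\varepsilon\,\mathbb E\,y_\xi^2$, and we average over $\phi$. ∎

**4.4. Constructing the feasible solution.** Take $H$ from Lemma 8 with $\varepsilon=(2N+2)^{-N}$, and let $D\le M\le N$. By Lemma 8(a), $H$ has $n\ge1/\varepsilon\ge M+D$ vertices.

For $D\le M\le n-D$, the inclusion matrix of $D$-sets against $M$-sets of an $n$-set has rank $\binom nD$ [7]. Hence there is a permutation invariant *signed* measure on the tuples $(w_1,\dots,w_M)$ of distinct vertices under which any $D$ coordinates have the distribution from Lemma 8. We write $\widetilde{\mathbb E}$ for integration against it. On functions of at most $D$ coordinates, $\widetilde{\mathbb E}$ is an ordinary expectation.

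For a vertex set $Z$, the function

$$\chi_Z=\prod_{z\in Z}\Big(1-\sum_{i=1}^M[w_i=z]\Big) \tag{5}$$

indicates that the tuple avoids $Z$. We say that $f$ has *order $k$ over $T$* if it is a sum of functions, each depending on $w_T$ and on at most $k$ further coordinates.

**Lemma 9.** *If $h=h(w_T)\ge0$, $f$ has order $k$ over $T$, and $|T|+|Z|+2k\le D$, then $\widetilde{\mathbb E}[h\chi_Zf^2]\ge0$.*

*Proof.* Suppose first that $f$ is invariant under permutations of the positions outside $T$. We may assume $h=[w_T=\tau]$ for a tuple $\tau$ avoiding $Z$. On this event, averaging the summands of $f$ gives

$$f=\sum_Ig(w_I),$$

where $I$ runs over the $k$-sets of positions outside $T$ and $g$ is symmetric. Setting $g=0$ on tuples that meet $Z$ does not change $h\chi_Zf^2$. Put $S=\mathbb E[h\,g(w_I)^2]$, which is independent of $I$.

Expand $\widetilde{\mathbb E}[h\chi_Z\,g(w_I)g(w_J)]$ by (5). There are at most $(N+1)^N$ terms, and each involves at most $D$ coordinates. The term coming from the constant $1$ equals $S$ if $I=J$. If $I\ne J$, it is at least $-\varepsilon S$ by Lemma 8(b), applied to $T\cup(I\cap J)$, $I\setminus J$, and $J\setminus I$.

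Every other term contains a factor $[w_i=z]$ with $z\in Z$. It vanishes if $i\in T\cup I\cup J$. Otherwise, by Lemma 8(a) and the Cauchy–Schwarz inequality, its absolute value is at most

$$\varepsilon\,\mathbb E\big[h\,|g(w_I)g(w_J)|\big]\le\varepsilon S.$$

For each $I$, the sum over $J$ is therefore at least $S-2^N(N+1)^N\varepsilon S=0$.

We reduce the general case to this one by a symmetry argument in the spirit of [18]. Consider the quadratic form $f\mapsto\widetilde{\mathbb E}[h\chi_Zf^2]$ on the functions of order $k$ over $T$. Permutations of the positions outside $T$ preserve both this form and the standard inner product, so they preserve its eigenspaces.

Suppose that $f_0\ne0$ lies in an eigenspace with a negative eigenvalue. Choose a maximal family of disjoint transpositions $\tau_1,\dots,\tau_\ell$ outside $T$ such that

$$f_1=(1-\tau_1)\cdots(1-\tau_\ell)f_0\ne0 .$$

Then $\widetilde{\mathbb E}[h\chi_Zf_1^2]<0$. Let $T'$ consist of $T$ and the $2\ell$ transposed positions. By maximality, $f_1$ is invariant under permutations outside $T'$.

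A summand of $f_0$ is annihilated unless it involves a position of every $\tau_i$. Thus $\ell\le k$, and $f_1$ has order $k-\ell$ over $T'$. Since $|T'|+|Z|+2(k-\ell)\le D$, this contradicts the first part. ∎

*Proof of Theorem 5.* Let $M=m_1+m_2\le N$. If $M<D$, a clique of $H$ gives $OPT_{MC}=0$ in the complement. Otherwise associate with each tuple the partition

$$x_{v1}=\sum_{i\le m_1}[w_i=v],\qquad x_{v2}=\sum_{i>m_1}[w_i=v],\qquad x_{v3}=\chi_{\{v\}},$$

and put $L(p)=\widetilde{\mathbb E}\,p(x)$. Then $L(1)=1$, and condition (a) of Lemma 1 holds because $x$ is always a partition matrix.

A monomial $x^\beta$ is a sum of functions $h(w_T)\chi_Z$ with $h\ge0$ and $|T|+|Z|\le|\beta|$. A polynomial of degree $k$ has order $k$ over every $T$. So condition (b) follows from Lemma 9.

If $u$ and $v$ are nonadjacent in $H$, then

$$L(x_{u1}x_{v2})=m_1m_2\Pr[w_1=u,\ w_2=v]=0 .$$

Hence $OPT_r=0$ for the complement of $H$. The same signed measure works after isolated vertices are added. ∎

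## 5. Consequences for the bandwidth and the vertex separator problem

For an unweighted graph with $OPT_{MC}\ge\alpha>0$, Povh and Rendl [19, Proposition 12] bound the bandwidth from below by

$$\max\{m_3+1,\ m_3+\lceil\sqrt{2\alpha}\,\rceil-1\}. \tag{6}$$

At a fixed level, this method can miss by an arbitrary amount a bound that the exact MCP would certify.

**Proposition 10.** *For $r\ge0$ and $N\ge2r+4$ there is a graph for which (6), with $\alpha=OPT_{MC}$ and suitable part sizes, is at least $n-2r-3$. With $\alpha=\lceil OPT_r\rceil$, it is less than $n-N/4$ for all part sizes to which it applies.*

*Proof.* Take the complement of the graph in Theorem 5. For $m_1=m_2=r+2$, Lemma 4 gives $OPT_{MC}>0$, which proves the first claim. If $OPT_r>0$, then $M=m_1+m_2>N$. Since $\alpha\le M^2/4$, the value of (6) is at most $n-M+M/\sqrt2<n-N/4$. ∎

For unbalanced separators the construction gives a multiplicative error.

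**Proposition 11.** *For $r\ge0$ and $j\ge2$ there is $c>0$ such that, for infinitely many $m_1$, some graph has the following properties. Every set of $m_1$ vertices has at least $cm_1$ neighbors outside it, but $OPT_r=0$ for some $m_3\le j\,m_1^{1/j}$.*

*Proof.* We use section 4 with $D=j(r+2)$ in place of $r+2$. Let $M\ge D$, $m_1=\binom Mj$, $m_3=M$, and $N=jm_1$. Then $m_3\le j\,m_1^{1/j}$, and $H$ has at least $2N$ vertices. Form $G$ from the complete graph on $V(H)$ by adding, for each $j$-clique $K$ of $H$, a vertex adjacent to the members of $K$.

A set of $m_1$ vertices that meets $V(H)$ has at least $2N-m_1\ge m_1$ outside neighbors. Any other such set consists of $j$-cliques, and its neighborhood is their union. This union has at most $N$ vertices, so it induces a chordal subgraph of $H$. In a perfect elimination order, each vertex is the first of at most $\binom{D-1}{j-1}$ cliques of size $j$. We may therefore take $c=\binom{D-1}{j-1}^{-1}$.

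For the relaxation, put $z_v=\sum_i[w_i=v]$ and $z_K=\prod_{v\in K}z_v$. Give the vertex $v$ the row $(0,1-z_v,z_v)$ and the vertex $K$ the row $(z_K,1-z_K,0)$. Let $L(p)=\widetilde{\mathbb E}\,p(x)$ for $\deg p\le r+2$. The objective vanishes identically.

The row conditions in Lemma 1(a) hold identically. The column conditions hold up to sums of indicators that some $j$ coordinates do not form a clique. The product of such an indicator with a polynomial of degree at most $r+1$ integrates to zero, since each of its terms involves at most $D$ coordinates. Finally, for $K=\{v_1,\dots,v_j\}$,

$$1-z_K=\sum_{i=1}^jz_{v_1}\cdots z_{v_{i-1}}(1-z_{v_i}).$$

So every entry of $x$ is a sum of functions $h(w_T)\chi_Z$ with $h\ge0$ and $|T|+|Z|\le j$. Condition (b) now follows from Lemma 9. ∎

## 6. Conclusions

We have determined, for all $m_1\le m_2$ and every level of Parrilo's hierarchy, the largest cut in an unweighted graph that the Povh–Rendl relaxation can report as zero. It is the number of edges that must be removed from $K_{m_1,m_2}$ to reach treewidth at most $r+1$, and it first vanishes at level $m_1-1$.

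The extremal graphs are very large, because Lemma 6 iterates an exponential construction. They therefore do not conflict with the good results observed in [19] on small instances. We leave open the least $m_3$ for which $\Delta$ is attained, and the exact level needed when $m_3$ is comparable to $m_1$.
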